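# Regularization can free diffusion models from the input dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularization is expected to replace the input dimension of a diffusion model by a smaller intrinsic dimension. Existing guarantees of this kind assume that a small network fits the score. We remove that assumption, for every norm penalty at once. Suppose that the score, taken relative to the Gaussian, has a bounded second moment and lies in a set of Gaussian width $w$. Then, at any fixed accuracy, the distribution can be learned from a number of samples that is polynomial in $w$ and independent of the dimension. The degree of the polynomial is optimal up to a universal factor. For bounded scores, regularized denoising score matching also needs only polynomially many samples.

## 1 Introduction

A diffusion model [20] consists of two Markov chains on $\mathbb R^d$:

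1. A forward chain turns a draw from the data distribution $q$ into Gaussian noise.
2. A reverse chain turns Gaussian noise into a new sample.

The reverse chain is steered by scores, that is, gradients of log-densities. These must be estimated from data, which is expensive when $d$ is large.

Taheri and Lederer [26] proposed to reduce this cost through sparsity. They assume nearly sparse scores and fit them with $\ell_1$-regularized networks. Their bound involves the sparsity level instead of $d$. However, it leaves the error of the best network unevaluated, and their sample complexity assumes that this error vanishes. They also suggest that other penalties, such as total variation, may help.

Two questions remain. Does a constraint on the *values* of the score make the distribution easier to learn? And which constraints do so? A score can be sparse at every point and still depend on all $d$ coordinates in a complicated way. For a general penalty, there are no distinguished coordinates at all.

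**Contribution.** Let $I$ bound the Fisher information relative to the Gaussian, and let $\tau$ be the target error in squared Hellinger distance. Without further structure, the sample complexity is $d^{\Theta(I/\tau)}$ for large $d$. We prove the following, with prefactors that depend only on $I$ and $\tau$.

- For every norm penalty, $s^{O(I/\tau)}(1+w^2)$ samples suffice. Here $w$ is the Gaussian width of the constraint, and $s\lesssim 1+w^2$ is an effective dimension (Theorem 3.2). The order of the exponent is optimal (Theorem 3.3).
- For bounded scores, regularized denoising score matching achieves such a bound in Kullback–Leibler divergence, with exponent $O(I^2/\tau)$ and a dimension-free number of steps (Theorem 3.1).
- For scores in an arbitrary bounded set, the sample complexity is polynomially related to the metric entropy of that set (Corollary 3.4).

The upper bounds rest on an approximation theorem. A function whose gradient is small in some norm is close to a narrow, shallow network whose weights are small in the same norm (Theorem 4.1).

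**Paper outline.** Section 2 sets up the model. Section 3 presents the estimator and the main results, and Section 4 the technical results. Section 5 discusses related work, Section 6 treats specific penalties, and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries on relative scores and the diffusion chain

**Notation.** We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices and tensors. The standard Gaussian measure is $\gamma$, and $\|\cdot\|$ is the norm of $L^2(\gamma)$. The letters $Z,z,z_1,z_2,\dots$ denote independent standard Gaussian vectors. The constants $c,C,C_0,C_1,\dots$ are positive and universal, and $c,C$ may change from line to line. The squared Hellinger distance is $H^2(q,q')=\int(\sqrt{dq}-\sqrt{dq'})^2$. It is at most $\mathrm{KL}(q\|q')$.

### 2.1 Relative scores

Let $f=dq/d\gamma$. The *relative score* is
$$v(x)=\nabla\log f(x)=\nabla\log q(x)+x .$$
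We constrain $v$ because the uncentered score of pure noise is $-x$, which is far from sparse.

Uncentered scores on the cube are covered as well. If $U$ has density $p$ on $(0,1)^d$ and $\Phi$ is the normal distribution function, then $(\Phi^{-1}(U_i))_{i\le d}$ has relative score $v_i(x)=\Phi'(x_i)(\partial_i\log p)(\Phi(x))$. This transformation preserves sparsity.

### 2.2 The diffusion chain

Fix $\beta\in(0,1/2]$ and set $\alpha=1-\beta$. The forward chain is
$$X_0\sim q,\qquad X_t=\sqrt\alpha X_{t-1}+\sqrt\beta Z_t .$$
Define $U_\rho g(x)=\mathbb E g(\rho x+\sqrt{1-\rho^2}Z)$. Then $X_t$ has density $f_t=U_{\alpha^{t/2}}f$ with respect to $\gamma$, and its relative score is $v_t=\nabla\log f_t$.

Given estimates $S_t$ of $v_t$, the standard sampler draws $\widetilde X_T\sim\gamma$ and iterates
$$\widetilde X_{t-1}=\sqrt\alpha\,\widetilde X_t+\frac{\beta}{\sqrt\alpha}S_t(\widetilde X_t)+\sqrt\beta\,Z_t. \tag{1}$$
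We write $\hat q$ for the law of $\widetilde X_0$.

## 3 Regularizing denoising score matching with a general norm

### 3.1 The estimator

Let $K\subset\mathbb R^d$ be compact, convex and symmetric. Its gauge $\Omega(a)=\inf\{r\ge0:a\in rK\}$ is our penalty. Fix $I\ge1$. For an integer scale $\kappa\ge1$, let $\mathcal N_\kappa$ consist of the networks
$$\psi(x)=\sum_{j=1}^{\kappa}c_j\cos(\langle a_j,x\rangle+b_j),\qquad |c_j|,\ |a_j|,\ \Omega(a_j)\le\kappa,\quad |b_j|\le\pi .$$
We use their clipped logarithmic gradients
$$S_\psi=\frac{\nabla\psi}{\max\{1,\ \psi,\ |\nabla\psi|/\sqrt I\}} .$$

Given independent samples $X^1,\dots,X^n\sim q$ and fresh Gaussian noise, put
$$\sigma_t^2=1-\alpha^t,\qquad X_t^i=\alpha^{t/2}X^i+\sigma_tZ_t^i,\qquad Y_t^i=X_t^i-Z_t^i/\sigma_t .$$
The denoising identity [28] states that $\mathbb E[Y_t^i\mid X_t^i]=v_t(X_t^i)$. We run (1) with $S_t=S_{\hat\psi_t}$, where
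$$\hat\psi_t\in\operatorname*{arg\,min}_{\psi\in\mathcal N_\kappa}\ \frac1n\sum_{i=1}^n|S_\psi(X_t^i)-Y_t^i|^2. \tag{2}$$

### 3.2 Assumptions and guarantees

**Assumption 3.1 (Finite Fisher information).** The function $\sqrt f$ belongs to the Sobolev space $H^1(\gamma)$, and $\mathbb E_q|v|^2\le I$.

**Assumption 3.2 (Compressible score).** There is a vector field $v^K$ such that
$$\mathbb E_q\,\Omega(v^K)^2\le1\qquad\text{and}\qquad \mathbb E_q|v-v^K|^2\le\varepsilon^2 .$$

Both assumptions concern only the law of the vector $v(X_0)$, and neither involves a network.

Two quantities describe the penalty. The *width* $w$ is defined by
$$w^2=\mathbb E\max_{a\in K}\langle a,Z\rangle^2 .$$
The *effective dimension* $s(\varepsilon)$ is the smallest integer $s\ge1$ with the following property: whenever $\mathbb E\,\Omega(F(Z))^2\le1$, the matrix $\mathbb E[F(Z)Z^\top]$ is within distance $\varepsilon$ of a matrix of rank at most $s$. We always have
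$$s(\varepsilon)\le1+w^2/\varepsilon^2. \tag{3}$$
Indeed, $\mathbb E\langle F(Z),OZ\rangle\le w$ for every orthogonal matrix $O$. So the singular values of $\mathbb E[F(Z)Z^\top]$ sum to at most $w$, and those after the first $s$ have squared sum at most $w^2/s$.

Throughout, we set
$$\varepsilon_k=k^{-C_0k^2},\qquad s_k=s(\varepsilon_k)/\varepsilon_k ,$$
where $C_0$ is fixed in the proof of Theorem 4.1.

**Theorem 3.1 (Guarantee for regularized diffusion models).** *Let $\tau\in(0,1)$ and $k=\lceil C_1I^2/\tau\rceil$. Suppose that $\log f$ is $\sqrt I$-Lipschitz and that Assumption 3.2 holds with $\varepsilon=\varepsilon_k$. Choose*
$$\beta=\frac{\tau}{4I},\qquad T=\Big\lceil\frac1\beta\log\frac1\beta\Big\rceil,\qquad \kappa=\lceil s_k^{C_2k}\rceil .$$
*If $n\ge s_k^{C_3k}(1+w^2)$, then the model (1)–(2) satisfies $\mathbb E\,\mathrm{KL}(q\|\hat q)\le\tau$.*

For a class $\mathcal Q$ of distributions, let $n^*(\mathcal Q,\tau)$ be the smallest sample size at which some estimator has $\mathbb EH^2(q,\hat q)\le\tau$ for all $q\in\mathcal Q$. The next result allows unbounded scores.

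**Theorem 3.2 (Minimax upper bound).** *Let $\tau\in(0,1)$ and $k=\lceil C_1I/\tau\rceil$. The class $\mathcal Q$ defined by Assumptions 3.1 and 3.2 with $\varepsilon=\varepsilon_k$ satisfies*
$$n^*(\mathcal Q,\tau)\le s_k^{C_3k}(1+w^2).$$

For a nonempty set $\mathcal V\subset\{|a|\le\sqrt I\}$, let $\mathcal Q_{\mathcal V}$ contain the distributions for which $\log f$ is Lipschitz and $v(x)\in\mathcal V$ almost everywhere. If $\mathcal V\subset K$, both theorems above apply to this class. Let $h(\varepsilon)$ be the logarithm of the smallest size of an $\varepsilon$-net in $\mathcal V$.

**Theorem 3.3 (Minimax lower bounds).** *Let $\tau\le c$.*

1. *If $\mathcal V$ contains the centered ball of radius $\sqrt I$ in a subspace of dimension $D\ge(I/\tau)^2$, then*
$$n^*(\mathcal Q_{\mathcal V},\tau)\ge cD^{cI/\tau}-1 .$$
2. *For every $\mathcal V$, we have $n^*(\mathcal Q_{\mathcal V},\tau)\ge(h(10\sqrt\tau)-2)/I$.*

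**Corollary 3.4 (Arbitrary constraints).** *Let $\tau\le c$ and $k=\lceil C_1I/\tau\rceil$. For every $\mathcal V$, convex or not,*
$$\frac{h(10\sqrt\tau)-2}{I}\ \le\ n^*(\mathcal Q_{\mathcal V},\tau)\ \le\ \Big(\frac{1+h(\varepsilon_k)}{\varepsilon_k}\Big)^{Ck}.$$

For the upper bound, let $K$ be the symmetric convex hull of a smallest $\varepsilon_k$-net, and let $v^K$ be the net point nearest to $v$. Then $w^2\le CI(1+h(\varepsilon_k))$, and (3) and Theorem 3.2 apply.

The corollary answers both questions of the introduction. Fix $I$ and let $d$ grow. The sample complexity is bounded for every $\tau$ if and only if $h(\varepsilon)$ is bounded for every $\varepsilon$. The same equivalence holds with "polylogarithmic in $d$" or "$d^{o(1)}$" in place of "bounded".

**Remark 3.5 (Unknown penalty).** Suppose that only a bound on $s_k$ is known, as for sparsity in an unknown basis. We can then drop the constraint $\Omega(a_j)\le\kappa$. The approximation argument is unchanged, and the estimation argument applies with the Euclidean unit ball in place of $K$. Theorems 3.1 and 3.2 then hold with $d$ in place of $w^2$. Thus the structure of the score reduces $d^{\Theta(k)}$ to a single factor $d$, and using the right penalty reduces that factor to $w^2$.

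## 4 Technical results

Fix an integer $k\ge2$, and write $\varepsilon=\varepsilon_k$ and $s=s(\varepsilon)$. Define a norm by
$$|a|_\varepsilon^2=\min_{F\in\mathbb R^d}\big\{|a-F|^2+\varepsilon^2\Omega(F)^2\big\}.$$
It satisfies $|a|_\varepsilon\le|a|$, and the minimizer is unique and continuous in $a$. Assumption 3.2 gives $\mathbb E_q|v|_\varepsilon^2\le2\varepsilon^2$. We write $g^{\le k}$ for the projection of $g$ in $L^2(\gamma)$ onto the polynomials of degree at most $k$.

**Theorem 4.1 (Small gradients give small networks).** *Let $g\in H^1(\gamma)$ satisfy $\|g\|\le1$ and $\mathbb E_\gamma|\nabla g|_\varepsilon^2\le\sqrt\varepsilon$. Then there is a network $G\in\mathcal N_{\kappa_0}$, where $\kappa_0=\lceil s_k^{Ck}\rceil$, such that*
$$\|g^{\le k}-G\|\le k^{-k}.$$

Such a function need not live on a subspace of dimension about $s$. Consider $g(x,y,B)=x^\top By/p$ with $x,y\in\mathbb R^p$ and $B\in\mathbb R^{p\times p}$. Its gradient typically lies in a set of squared width $O(p)$, yet it uses all $p^2$ entries of $B$ equally. What the proof uses is that *some* factor, here $x$, lives in a small subspace. We find such a factor, replace it by Gaussian noise, and repeat.

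To state these steps, we call the indices of a tensor $M$ its *slots*. We write $M[z]$ for the contraction of the first slot with $z$, and $P^{(i)}$ for a matrix $P$ acting on slot $i$. For a set $J$ of slots, let $M_J$ be $M$ arranged as a matrix with rows indexed by the slots in $J$, and put $\Sigma_J(M)=M_JM_J^\top$.

**Lemma 4.2 (One contraction cannot compress two slots).** *Let $M$ have at least three slots, with $\Sigma_2(M)\preceq\lambda\,\mathrm{Id}$ and $\Sigma_3(M)\preceq\lambda\,\mathrm{Id}$. For every measurable family $P_z$ of orthogonal projections of rank at most $R$,*
$$\mathbb E\big|P_z^{(2)}P_z^{(3)}M[z]\big|^2\le7\sqrt{R\lambda}\,|M| .$$

Now set
$$\theta=k^{-6k},\qquad \lambda_j=\frac{\theta^2}{s}\Big(\frac{\theta^8}{16k^4}\Big)^{j-2},\qquad \nu=\theta\sqrt{\lambda_k}.$$
For a symmetric tensor $A$ of order $j\ge1$, define
$$\Delta(A)^2=\theta^2|A|^2+\mathbb E\big|A[z_1,\dots,z_{j-1}]\big|_\varepsilon^2 .$$
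For $j\ge2$, we have
$$\mathbb E|A[z]|^2=|A|^2,\qquad \mathbb E\,\Delta(A[z])^2=\Delta(A)^2. \tag{4}$$

**Lemma 4.3 (A small subspace).** *Let $A$ be symmetric of order $j\in\{2,\dots,k\}$. Let $P$ project onto the eigenvectors of $\Sigma_1(A)$ with eigenvalues above $\lambda_j|A|^2$, and let $Q=\mathrm{Id}-P$. Then $\operatorname{rank}P\le1/\lambda_j$ and*
$$|Q^{(2)}\cdots Q^{(j)}A|\le k^j\Delta(A).$$

The rank bound is linear in $s$ for every $j$. This gives the optimal order of the exponent in Theorem 3.2.

**Lemma 4.4 (Atomic decomposition).** *Let $\mathcal C_j$ be the convex hull of the tensors $a_1\otimes\dots\otimes a_j$ with $|a_i|\le1$ and $\Omega(a_i)\le j/(\varepsilon\nu)$. Every symmetric $A$ of order $j\in\{1,\dots,k\}$ satisfies*
$$\operatorname{dist}\big(A,\ (2k/\nu)^j|A|\,\mathcal C_j\big)\le k^{3j}\Delta(A).$$

## 5 Related work

**Diffusion models.** The sample-size bounds in [19, 26] assume that a given network class fits the score. Cole and Lu [13] obtain dimension-free rates when $\log f$ is well approximated by networks of small path norm, for example when it is a Barron function. Like them, we write the noisy score as a ratio. Theorem 4.1 derives network approximability from the values of the score alone.

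Another line of work assumes low-dimensional data [9, 12, 29], whereas our distributions have densities on $\mathbb R^d$. A dimension-free number of steps under finite relative Fisher information is due to Conforti, Durmus and Gentiloni Silveri [14]. Lemma A.1 is a discrete version of their bound.

**Learning in high dimensions.** Bizeul and Klartag [7] study the entropy of Lipschitz functions, and Baliga [3] studies the sample complexity of distributions with bounded curvature and bounded posterior covariance. Their bounds grow with $d$. Our first lower bound follows the random-polynomial approach used in such work.

For $\ell_1$-type conditions, dimension-free approximation goes back to Friedgut's junta theorem [17] and its continuous versions [1, 8]. See [5, 16, 23] for related learning results. These arguments select coordinates, which a general norm does not provide. On the Boolean cube, their dependence on the accuracy is better than ours.

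**Gradient complexity.** Gaussian width governs linear inverse problems [10]. Chatterjee and Dembo [11] measure a function by the entropy of its set of gradients, and Eldan [15] by the width of that set. They derive mean-field approximations, and Eldan uses the width to bound a trace, much as in (3). We show that the same quantities control learning in Hellinger distance.

**Tools.** Kane [22] decomposes tensors by an induction over Gaussian contractions. Lemma 4.3 is modeled on the classical fact that Gauss maps have linear fibers [18]. Lemma 4.2 is inspired by the weak monotonicity of quantum entropy and its operator form [24]. Isolating one Hermite level by combining the operators $U_\rho$ is a device from the theory of $K$-convexity [25].

## 6 Examples

For a penalty $\mathcal R$ and an integer $r\ge1$, consider
$$K=\{a:\ |a|\le\sqrt I,\ \mathcal R(a)\le\sqrt{rI}\}.$$
Suppose that $\mathcal R(v(x))\le\sqrt r\,|v(x)|$ for all $x$. Then Assumption 3.1 implies Assumption 3.2 with $\varepsilon=0$. For the $\ell_1$-norm, this covers all scores with at most $r$ nonzero entries, whose positions may change with $x$.

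In the table, $k\asymp I/\tau$, and factors that depend only on $I$ and $\tau$ are omitted. The lower bounds use the dimension $D$ of a Euclidean ball in $K$, and they require $(I/\tau)^2\le D\le d$.

| Penalty | Bound on $w^2$ | $D$ | Samples sufficient | Samples necessary |
|---|---|---|---|---|
| None | $d$ | $d$ | $d^{Ck}$ | $d^{ck}$ |
| $\ell_1$ in an orthonormal basis | $r\log d$ | $r$ | $r^{Ck}\log d$ | $r^{ck}+\log d$ |
| Group lasso, groups of size $b$ | $r(b+\log d)$ | $rb$ | $(rb)^{Ck}\log d$ | $(rb)^{ck}+\log d$ |
| Total variation on a square grid | $r\log^2d$ | $\lfloor r/16\rfloor$ | $(r\log d)^{Ck}$ | $r^{ck}+\log d$ |
| Nuclear norm, $d=p^2$ | $rp$ | $rp$ | $(rp)^{Ck}$ | $(rp)^{ck}$ |

So wavelet sparsity and total variation give sample sizes that are at most polylogarithmic in $d$, while low rank alone does not.

The widths follow from standard Gaussian maximal inequalities. For total variation, we also use that the columns of the pseudoinverse of the grid's incidence matrix have norm $O(\sqrt{\log d})$ [21]. The Euclidean balls are supported on $r$ basis vectors, $r$ groups, $\lfloor r/16\rfloor$ pixels and $r$ rows, respectively. The $\log d$ lower bounds follow from Theorem 3.3(2), because $K$ contains the basis vectors scaled by $\sqrt I$.

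The upper bounds use (3), except for the lasso ($b=1$) and the group lasso, where
$$s(\varepsilon)\le b\lceil3rI^2/\varepsilon^4\rceil .$$
To see this, let $\mathbb E\,\Omega(F)^2\le1$, and let $F_J$ be the block of $F$ on a group $J$. Put $x_J=\mathbb E|F_J|$ and $y_J=\|F_J\|$, so that $\sum x_J\le\sqrt{rI}$ and $\sum y_J^2\le I$. Since $\mathbb E|MZ|^4\le3$ when $|M|=1$, Hölder's inequality gives
$$|\mathbb E F_JZ^\top|^2\le\sqrt3\,\|F_J\|_{L^{4/3}}^2\le\sqrt3\,x_Jy_J .$$
Keeping the $L$ groups with the largest $x_J$ leaves a squared error of at most $\sqrt{3rI^2/L}$, by the Cauchy–Schwarz inequality.

## 7 Conclusion

A constraint on the values of the score is enough to replace the input dimension by an intrinsic one. This holds for every norm penalty, and metric entropy determines which constraints succeed.

The results are most informative when $I$ and $\tau$ are fixed and $d$ is large. The prefactor $k^{O(k^3)}$ and the tolerance $\varepsilon_k$ are far from practical, and we do not claim that they are sharp. The exponent for the estimator (2) has the optimal order in $1/\tau$ but an extra factor $I$. Finally, (2) is a nonconvex problem, and we do not bound the time needed to solve it.

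## Appendix A Auxiliary results and proofs

### A.1 Auxiliary results

We use the following standard facts.

- **Gaussian inequalities** [2]. If $\mu$ is Gaussian with covariance $\beta\,\mathrm{Id}$, then $\mathrm{KL}(\mu'\|\mu)\le\frac\beta2\mathbb E_{\mu'}|\nabla\log(d\mu'/d\mu)|^2$ (log-Sobolev). Moreover, $W_2^2(q,\gamma)\le2\,\mathrm{KL}(q\|\gamma)$ (Talagrand). An $L$-Lipschitz function $u$ satisfies $\mathbb E_\gamma e^{\lambda(u-\mathbb E_\gamma u)}\le e^{\lambda^2L^2/2}$ and $\operatorname{Var}_\gamma u\le L^2$.
- **Sudakov and Chevet inequalities** [27]. A set $\mathcal U\subset\kappa K$ has an $\eta$-net of log-size at most $C\kappa^2w^2/\eta^2$. If $\mathcal U$ also lies in the centered ball of radius $r$, then $\mathbb E\sup_{u\in\mathcal U}|\mathbf Zu|\le r\sqrt n+\kappa w$ for an $n\times d$ standard Gaussian matrix $\mathbf Z$.
- **Selection by tests** [6]. For any distributions $q_1,\dots,q_M$, some estimator satisfies $\mathbb EH^2(q,\hat q)\le C\min_iH^2(q,q_i)+C\log(2M)/n$ for all $q$.
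- **Bessel's inequality.** If $\mathbb E\zeta\zeta^\top=\mathrm{Id}$, then $|\mathbb E[V\otimes\zeta]|^2\le\mathbb E|V|^2$ for every random tensor $V$.

Call two networks *$\eta$-close* if all corresponding parameters $a_j,b_j,c_j$ are within distance $\eta$. For $\eta\le1$, Sudakov's inequality gives a net of $\mathcal N_\kappa$ in this sense with
$$\log(\text{size})\le C\kappa^3(1+w^2)/\eta^2. \tag{5}$$

**Lemma A.1 (Sampling error).** *If $\log f$ is $\sqrt I$-Lipschitz, then $|v_t|\le\alpha^{t/2}\sqrt I$. For bounded fields $S_t$,*
$$\mathrm{KL}(q\|\hat q)\le\frac{(\alpha^T+\beta)I}{2}+\beta\sum_{t=1}^T\mathbb E|S_t(X_t)-v_t(X_t)|^2 .$$

**Lemma A.2 (Empirical process).** *Let $\log f$ be $\sqrt I$-Lipschitz, $\kappa\ge\max\{I,1/\beta\}$ and $n\ge1+w^2$. Put $\ell_\psi(x,y)=|S_\psi(x)|^2-2\langle S_\psi(x),y\rangle$. For every $t\ge1$,*
$$\mathbb E\sup_{\psi\in\mathcal N_\kappa}\Big|\frac1n\sum_{i=1}^n\ell_\psi(X_t^i,Y_t^i)-\mathbb E\ell_\psi(X_t^1,Y_t^1)\Big|\le C\kappa^{13}\Big(\frac{1+w^2}{n}\Big)^{1/4}.$$

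### A.2 Proof of Theorem 3.1

We approximate $f$, convert the approximation into scores, and add the estimation error. For $C_1\ge4$, the quantities $I$, $1/\beta$ and $\beta T$ are all at most $k$.

*Step 1: The density.* Since $\mathbb E_\gamma\log f\le0$, Gaussian concentration gives $\|f\|\le e^I$ and $\mathbb E_\gamma f^3\le e^{9I/2}$. For $g=e^{-I}f$, the Cauchy–Schwarz inequality yields
$$\mathbb E_\gamma|\nabla g|_\varepsilon^2\le e^{-2I}\big(\mathbb E_\gamma f^3|v|^2\big)^{1/2}\big(\mathbb E_q|v|_\varepsilon^2\big)^{1/2}\le\sqrt{2I}\,e^{I/4}\varepsilon\le\sqrt\varepsilon .$$
Let $G$ be the network of Theorem 4.1. Put
$$\phi_t=e^IU_{\alpha^{t/2}}G,\qquad \delta_t=\alpha^{tk/2}+k^{1-k}.$$
The operator $U_\rho$ multiplies Hermite level $j$ by $\rho^j$. Split $f-e^IG$ into $f-f^{\le k}$ and $f^{\le k}-e^IG$. Using $\|\nabla f\|\le\sqrt Ie^I$ for the first part and $\sup_jj\alpha^j\le1/\beta\le k$ for the second, we get
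$$\|\phi_t-f_t\|\le e^I\delta_t,\qquad \|\nabla(\phi_t-f_t)\|\le\sqrt I\,e^I\delta_t. \tag{6}$$

*Step 2: The scores.* Put $\eta_t=\sqrt{\delta_t}$ and $\psi_t=\phi_t/\eta_t$. We have
$$U_\rho\cos(\langle a,\cdot\rangle+b)=e^{-(1-\rho^2)|a|^2/2}\cos(\langle\rho a,\cdot\rangle+b).$$
Hence $\psi_t\in\mathcal N_\kappa$ as soon as $\kappa\ge\kappa_0e^Ik^k$, which holds for large $C_2$.

The field $S_{\psi_t}$ is the projection of $\nabla\phi_t/\max\{\eta_t,\phi_t\}$ onto the ball of radius $\sqrt I$, and this ball contains $v_t$. So $|S_{\psi_t}-v_t|\le2\sqrt I$ everywhere. On $\{f_t\ge\eta_t\}$, we also have
$$|S_{\psi_t}-v_t|\le\big(|\nabla(\phi_t-f_t)|+\sqrt I\,|\phi_t-f_t|\big)/\eta_t .$$
The event $f_t(X_t)<\eta_t$ has probability at most $\eta_t$. With (6) and $\|f_t\|\le e^I$, we obtain
$$\mathbb E|S_{\psi_t}(X_t)-v_t(X_t)|^2\le4I\eta_t+4Ie^{2I}\delta_t/\eta_t\le8Ie^{2I}\sqrt{\delta_t}.$$
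The left side is also at most $4I$. Summing over $t$ gives
$$\beta\sum_{t=1}^T\mathbb E|S_{\psi_t}(X_t)-v_t(X_t)|^2\le8I\int_0^\infty\min\{1,e^{2I-uk/4}\}\,du+8k^2e^{2k}k^{(1-k)/2}\le\frac{CI^2}{k}.$$
This is at most $\tau/4$ for large $C_1$.

*Step 3: The estimator.* By the denoising identity,
$$\mathbb E\ell_\psi=\mathbb E|S_\psi(X_t)-v_t(X_t)|^2-\mathbb E|v_t(X_t)|^2 .$$
The network $\hat\psi_t$ minimizes the empirical mean of $\ell_\psi$. Its score error therefore exceeds that of $\psi_t$ by at most twice the supremum in Lemma A.2. Since $\alpha^T\le\beta$, Lemma A.1 gives
$$\mathbb E\,\mathrm{KL}(q\|\hat q)\le\frac\tau4+\frac\tau4+Ck\kappa^{13}\Big(\frac{1+w^2}{n}\Big)^{1/4}.$$
The last term is at most $\tau/2$ for large $C_3$. ∎

### A.3 Proof of Theorem 3.2

Take $g=\sqrt f$, so that $\nabla g=gv/2$. Then $\mathbb E_\gamma|\nabla g|_\varepsilon^2\le\varepsilon^2/2$ and
$$\|g-g^{\le k}\|^2\le\|\nabla g\|^2/k\le I/(4k).$$
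By Theorem 4.1, $g$ is within $2\sqrt{I/k}$ of $\mathcal N_{\kappa_0}$.

Networks that are $\eta$-close differ by at most $3\kappa_0^2\eta$ in $L^2(\gamma)$. Take the net (5) with $\eta=1/(3\kappa_0^2k)$. For each net point within $3\sqrt{I/k}$ of the root density of some member of $\mathcal Q$, select one such member. The selected distributions form a $6\sqrt{I/k}$-net of $\mathcal Q$ in Hellinger distance. Selection by tests gives
$$\mathbb EH^2(q,\hat q)\le\frac{CI}k+\frac{C\kappa_0^7k^2(1+w^2)}n .$$
This is at most $\tau$ for large $C_1$ and $C_3$. ∎

### A.4 Proof of Theorem 3.3

*Part 1.* We perturb $\gamma$ by a Lipschitz version of a random polynomial. After a rotation, the subspace is spanned by the first $D$ coordinates. Put $\eta=72\sqrt\tau\le1/2$. In this proof, $k$ denotes the largest odd integer with $16\eta^2k\le I$. Then $k\ge cI/\tau$ and $2k^2\le D$.

Let $N=\binom Dk$, take independent random signs $\xi_J$, and define
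$$p(x)=\frac1{\sqrt N}\sum_{J\subset[D],\,|J|=k}\xi_J\prod_{i\in J}x_i,\qquad \Psi=\Big(\frac{\nabla^jp}{(2\sqrt k)^j}\Big)_{j=0}^k,\qquad u=\frac p{\sqrt{1+|\Psi|^2}} .$$
We have $\|p\|=1$ and $\|\nabla^jp\|^2\le k^j$, so $\|\Psi\|^2\le4/3$. Since $\nabla^{k+1}p=0$, we also have $|\nabla\Psi|\le2\sqrt k\,|\Psi|$. The Jacobian of $y\mapsto y/\sqrt{1+|y|^2}$ has operator norm $(1+|y|^2)^{-1/2}$. Hence $|u|\le1$ and $|\nabla u|\le2\sqrt k$.

The function $u$ is odd, so $f=1+\eta u$ is a density. Its score lies in the subspace and has norm at most $4\eta\sqrt k\le\sqrt I$. Thus $q\in\mathcal Q_{\mathcal V}$, and $\mathrm{KL}(q\|\gamma)\le\|f-1\|^2\le\eta^2$.

Next, for independent uniform $k$-subsets $J,J'$ of $[D]$,
$$\mathbb E_\xi\mathbb E_\gamma p^4\le3\,\mathbb E\,3^{|J\cap J'|}\le3\sum_{j=0}^k\binom kj\Big(\frac{2k}D\Big)^j\le3e .$$
With probability at least $3/4$, therefore, $\mathbb E_\gamma p^4\le12e$. On this event, two applications of the Cauchy–Schwarz inequality give
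$$\mathbb E_\gamma[pu]\ge\Big(\mathbb E_\gamma\, p^2\sqrt{1+|\Psi|^2}\Big)^{-1}\ge(28e)^{-1/2}\ge\frac19 .$$
Oddness and the inequality $\sqrt{1+y}-\sqrt{1-y}\ge y$ on $[0,1]$ then yield $\mathbb E_\gamma[p\sqrt f]\ge\eta/18$.

Consider an estimator with risk at most $\tau$. Let $\hat g$ be the square root of the $\gamma$-density of its absolutely continuous part. With probability at least $3/4$, we have $\|\hat g-\sqrt f\|\le2\sqrt\tau=\eta/36$. So the event
$$\mathcal E=\big\{\mathbb E_\gamma[p(\hat g-1)]\ge\eta/36,\ \ \|\hat g-1\|\le2\eta\big\}$$
has probability at least $1/2$.

If the data are instead drawn from $\gamma$, independently of $\xi$, then Bessel's and Hoeffding's inequalities give $\mathcal E$ probability at most $e^{-cN}$. The divergence between the two joint laws is at most $n\eta^2\le n$. Data processing yields $n\ge cN/2-\log2$. Finally, $N\ge(D/k)^k\ge D^{k/2}$.

*Part 2.* The Gaussian with mean $a$ and identity covariance has constant relative score $a$. Its divergence from $\gamma$ is at most $I/2$ for $a\in\mathcal V$. Choose $e^{h(10\sqrt\tau)}$ means in $\mathcal V$ at mutual distances above $10\sqrt\tau$. Their squared Hellinger distances are $2-2e^{-|a-a'|^2/8}>16\tau$. An estimator with risk at most $\tau$ thus identifies the mean with probability at least $3/4$. Fano's inequality gives $\frac34h(10\sqrt\tau)\le nI/2+\log2$. ∎

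### A.5 Proof of Theorem 4.1

We transfer the hypothesis to each Hermite level, apply Lemma 4.4, and replace polynomials by cosines.

Let $\mathsf H_j(x)=\mathbb E(x+\mathrm iZ)^{\otimes j}/\sqrt{j!}$. For every tensor $A$ of order $j$, we have $\|\langle A,\mathsf H_j\rangle\|\le|A|$, with equality if $A$ is symmetric. Write $g=\sum_j\langle A_j,\mathsf H_j\rangle$ with symmetric $A_j$, so that $|A_j|\le1$.

*Step 1: The Hermite levels.* Level $l$ of $\nabla g$ is $F_l=\sqrt{l+1}\,A_{l+1}[\mathsf H_l]$, and $\|F_l\|\le\sqrt{l+1}$. Fix $l<k$ and $0<u\le1/(2k^2)$, and consider the divided difference
$$\mathcal D=\frac1{l!\,u^l}\sum_{i=0}^l(-1)^{l-i}\binom liU_{iu}.$$
It multiplies level $m$ by $0$ if $m<l$ and by $1$ if $m=l$. For $m>l$, the mean value theorem for divided differences bounds the multiplier by
$$\binom ml(lu)^{m-l}\le(k^2u)^{m-l}.$$
Hence $\|\mathcal D\nabla g-F_l\|\le Ck^3u$. By Jensen's inequality, each $U_\rho$ contracts the norm $(\mathbb E_\gamma|\cdot|_\varepsilon^2)^{1/2}$. Therefore
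$$\big(\mathbb E_\gamma|F_l|_\varepsilon^2\big)^{1/2}\le(2/u)^k\varepsilon^{1/4}+Ck^3u .$$

For $l\ge1$, polarization with random signs gives
$$\mathbb E_\xi\Big[\xi_1\cdots\xi_l\,F_l\Big(\frac{\xi_1z_1+\dots+\xi_lz_l}{\sqrt l}\Big)\Big]=\sqrt{\frac{(l+1)!}{l^l}}\;A_{l+1}[z_1,\dots,z_l].$$
The argument of $F_l$ is standard Gaussian, and $l!/l^l\ge e^{-l}$. For $l=0$, we have $F_0=A_1$. In all cases,
$$\big(\mathbb E|A_{l+1}[z_1,\dots,z_l]|_\varepsilon^2\big)^{1/2}\le e^k\big((2/u)^k\varepsilon^{1/4}+Ck^3u\big).$$
Choose $u=k^{-C'k}$ with a large universal $C'$, and then choose $C_0$ large. The right side is then at most $\theta$. Thus $\Delta(A_j)\le\sqrt2\,\theta$ for $1\le j\le k$.

*Step 2: Ridge polynomials.* Replace $A_1,\dots,A_k$ by their approximations from Lemma 4.4. This changes $g^{\le k}$ by at most $2\sqrt2\,k^{3k}\theta\le k^{-k}/3$. Each atom satisfies
$$\langle a_1\otimes\dots\otimes a_j,\mathsf H_j\rangle=\frac{j^j}{j!}\,\mathbb E_\xi\big[\xi_1\cdots\xi_j\langle a_\xi^{\otimes j},\mathsf H_j\rangle\big],\qquad a_\xi=\frac1j\sum_i\xi_ia_i .$$
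For $|a|\le1$, the function $\langle a^{\otimes j},\mathsf H_j(x)\rangle$ is a polynomial in $\langle a,x\rangle$ whose coefficients have absolute sum at most $k^{Ck}$. So $g^{\le k}$ is within $k^{-k}/3$ of a finite sum $\sum_rc_r\langle a_r,x\rangle^{l_r}$ with
$$0\le l_r\le k,\qquad |a_r|\le1,\qquad \Omega(a_r)\le\frac k{\varepsilon\nu},\qquad \sum_r|c_r|\le\Lambda:=k^{Ck}\Big(\frac{2k}\nu\Big)^k .$$
Since $1/\nu\le\sqrt s\,k^{Ck^2}$, we have $\Lambda\le s_k^{Ck}$.

*Step 3: Cosines.* Write $\arcsin y=\sum_{m\ge0}\omega_my^{2m+1}$, where $\omega_m>0$ and $\sum\omega_m=\pi/2$. For an integer $L\ge1$, set
$$\varphi(y)=L\sum_{m=0}^L\omega_m\sin^{2m+1}(y/L).$$
Then $|\varphi(y)|\le|y|$ for all $y$, and $|\varphi(y)-y|\le L4^{-L}$ for $|y|\le L/2$. Gaussian moment and tail bounds give
$$\big\|\langle a,\cdot\rangle^l-\varphi(\langle a,\cdot\rangle)^l\big\|\le k^{Ck}e^{-cL}\qquad(|a|\le1,\ l\le k).$$
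With $L=\lceil C\log(\Lambda k^k)\rceil$, inserting $\varphi$ into the sum of Step 2 costs at most $k^{-k}/3$.

Each $\varphi^l$ is a trigonometric polynomial with frequencies at most $3k$ and absolute coefficient sum at most $(2L)^k$. We have thus obtained a sum of terms $c\cos(\langle a,x\rangle+b)$ with
$$|a|\le3k,\qquad \Omega(a)\le\frac{3k^2}{\varepsilon\nu},\qquad \sum|c|\le\Lambda':=\Lambda(2L)^k .$$
Since $L^k\le k!\,e^L$, we have $\Lambda'\le s_k^{Ck}$.

Finally, we use Maurey's sampling argument [4]. Draw $m=\lceil9\Lambda'^2k^{2k}\rceil$ terms independently, with probabilities proportional to $|c|$, and form the unbiased average. Its expected squared error is at most $\Lambda'^2/m$, so some realization has error at most $k^{-k}/3$. Its number of terms and all its weights are at most $s_k^{Ck}$. ∎

### A.6 Proof of Lemma 4.2

We split $M$ into two parts, each of which stays spread out in one of the two slots.

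*Step 1: The splitting.* Take the singular value decomposition of $M_{\{1,2\}}$, with singular values $\sigma_r$. Arrange each left singular vector as a matrix $U_r$, with rows indexed by slot 1 and columns by slot 2. Arrange each right singular vector as a matrix $V_r$, with rows indexed by slot 3 and columns by the remaining slots. Orthonormality gives
$$\sum_r\sigma_r^2U_r^\top U_r=\Sigma_2(M)\preceq\lambda\,\mathrm{Id},\qquad \sum_r\sigma_r^2V_rV_r^\top=\Sigma_3(M)\preceq\lambda\,\mathrm{Id}. \tag{7}$$
Let $M'$ collect the terms with $\sigma_r^2\le\lambda$, and let $M''=M-M'$. Then $\Sigma_2(M')$, $\Sigma_{\{1,2\}}(M')$ and $\Sigma_3(M'')$ are all at most $\lambda\,\mathrm{Id}$.

With all sums restricted to $\sigma_r^2>\lambda$, we have
$$M''_{\{1,3\}}=\sum_r(\mathrm{Id}\otimes V_r)(\sigma_rU_r\otimes\mathrm{Id}).$$
This is a block row times a block column. By (7), its squared operator norm is at most
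$$\Big\|\sum_rV_rV_r^\top\Big\|_{\rm op}\,\Big\|\sum_r\sigma_r^2U_r^\top U_r\Big\|_{\rm op}\le1\cdot\lambda .$$
So $\Sigma_{\{1,3\}}(M'')\preceq\lambda\,\mathrm{Id}$ as well.

*Step 2: The contraction.* Arrange $M'[z]$ as a matrix $B=\sum_az_aB_a$ with rows indexed by slot 2, where $z_a$ are the coordinates of $z$. Wick's formula gives
$$\mathbb E|BB^\top|^2=\sum_{a,b}\operatorname{tr}\big(B_aB_a^\top B_bB_b^\top+B_aB_b^\top B_bB_a^\top+(B_aB_b^\top)^2\big).$$
The third trace is at most $|B_aB_b^\top|^2$, which equals the second. Hence
$$\mathbb E|BB^\top|^2\le\Big|\sum_aB_aB_a^\top\Big|^2+2\Big|\sum_aB_a^\top B_a\Big|^2=|\Sigma_2(M')|^2+2|\Sigma_{\{1,2\}}(M')|^2\le3\lambda|M'|^2 .$$
Since $|P_zB|^2=\operatorname{tr}(P_zBB^\top)\le\sqrt R\,|BB^\top|$, we obtain
$$\mathbb E|P_z^{(2)}M'[z]|^2\le\sqrt{3R\lambda}\,|M| .$$
The same argument bounds $\mathbb E|P_z^{(3)}M''[z]|^2$. The quantity in the lemma is at most twice the sum of these two, and $4\sqrt3\le7$. ∎

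### A.7 Proof of Lemma 4.3

We may assume $|A|=1$. The rank bound follows from $\operatorname{tr}\Sigma_1(A)=1$. We prove the inequality by induction on $j$.

*The case $j=2$.* Write $Az=F(z)+e(z)$, where $F(z)$ is the minimizer that defines $|Az|_\varepsilon$. Then $A=\mathbb E[Fz^\top]+\mathbb E[ez^\top]$. By the definition of $s$ and Bessel's inequality, the distance from $A$ to the matrices of rank at most $s$ is at most
$$\varepsilon\big(\mathbb E\,\Omega(F)^2\big)^{1/2}+\big(\mathbb E|e|^2\big)^{1/2}\le\big(2\,\mathbb E|Az|_\varepsilon^2\big)^{1/2}.$$
The quantity $|AQ|^2$ is the sum of the squared singular values that do not exceed $\lambda_2$. Thus
$$|AQ|^2\le s\lambda_2+2\,\mathbb E|Az|_\varepsilon^2\le2\Delta(A)^2 .$$

*The case $j\ge3$.* Put $M=Q^{(2)}\cdots Q^{(j)}A$. Projections on other slots can only decrease $\Sigma_l$. So for $l\ge2$,
$$\Sigma_l(M)\preceq Q\Sigma_1(A)Q\preceq\lambda_j\mathrm{Id}.$$

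The tensor $A[z]$ is symmetric, with slots $2,\dots,j$. Let $P_z$ and $Q_z$ be its projections from the induction hypothesis. They are measurable in $z$, and $\operatorname{rank}P_z\le1/\lambda_{j-1}$. Expand $\mathrm{Id}=\prod_{l\ge2}(P_z^{(l)}+Q_z^{(l)})$, and let $\Pi_z$ be the sum of the terms with at most one factor $P_z$. Then $\Pi_z$ is an orthogonal projection, and
$$\Pi_z\preceq\sum_l\prod_{m\ne l}Q_z^{(m)},\qquad \mathrm{Id}-\Pi_z\preceq\sum_{l<m}P_z^{(l)}P_z^{(m)},$$
with all indices in $\{2,\dots,j\}$.

The first inequality, symmetry, the induction hypothesis and (4) give
$$\mathbb E|\Pi_zA[z]|^2\le(j-1)k^{2(j-1)}\Delta(A)^2 .$$
The second inequality and Lemma 4.2 give
$$\mathbb E|(\mathrm{Id}-\Pi_z)M[z]|^2\le\frac{7k^2}2\sqrt{\lambda_j/\lambda_{j-1}}\le\theta^4 .$$

Now $|M|^2=\langle M,A\rangle=\mathbb E\langle M[z],A[z]\rangle$. Splitting this inner product along $\Pi_z$ yields
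$$|M|^2\le|M|\sqrt{j-1}\,k^{j-1}\Delta(A)+\theta^2 .$$
Therefore $|M|\le\sqrt{j-1}\,k^{j-1}\Delta(A)+\theta\le k^j\Delta(A)$. ∎

### A.8 Proof of Lemma 4.4

Assume $|A|=1$ and write $\Delta=\Delta(A)$. For $j=1$, the minimizer $F$ that defines $|A|_\varepsilon$ satisfies $|A-F|\le\Delta$, $|F|\le2$ and $\Omega(F)\le1/\varepsilon$. This proves the claim. For $j\ge2$, we find a subspace on which $\Omega$ is small, and then we remove one slot.

*Step 1: The subspace.* View $A$ as a $d\times d^{j-1}$ matrix, and put $\zeta=z_1\otimes\dots\otimes z_{j-1}$. Let $F$ be the minimizer that defines $|A\zeta|_\varepsilon$, and set $B=\mathbb E[F\zeta^\top]$. Since $\mathbb E|A\zeta|_\varepsilon^2\le\min\{1,\Delta^2\}$, the Bessel and Cauchy–Schwarz inequalities give
$$|A-B|\le\min\{1,\Delta\},\qquad \Omega(Bu)\le\mathbb E\big[\Omega(F)\,|\langle\zeta,u\rangle|\big]\le|u|/\varepsilon .$$
Let $W$ be spanned by the left singular vectors of $B$ with singular values above $\nu$. Then
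$$\dim W\le4/\nu^2,\qquad \Omega(a)\le|a|/(\varepsilon\nu)\quad\text{for }a\in W. \tag{8}$$
Let $\bar P$ project onto $W$, and put $\bar Q=\mathrm{Id}-\bar P$.

Take $P,Q$ from Lemma 4.3. Since $P$ projects onto left singular vectors of $A$, we have $PA=AP'$ for an orthogonal projection $P'$ of rank at most $1/\lambda_k$. Hence
$$|\bar QPA|\le|\bar QBP'|+|A-B|\le\nu/\sqrt{\lambda_k}+\Delta\le2\Delta .$$
Now apply $\bar Q^{\otimes j}$ to the telescoping identity
$$A=Q^{\otimes j}A+\sum_{i=1}^jQ^{(1)}\cdots Q^{(i-1)}P^{(i)}A. \tag{9}$$
Lemma 4.3 and the symmetry of $A$ give
$$|\bar Q^{\otimes j}A|\le(k^j+2j)\Delta. \tag{10}$$

*Step 2: Removing one slot.* For a tensor $M$ of order $j-1$, let $L_i(a,M)$ apply $\bar Q$ to the first $i-1$ slots of $M$ and insert the vector $a$ as slot $i$. By symmetry, identity (9) for $\bar P,\bar Q$ reads
$$A=\bar Q^{\otimes j}A+\sum_{i=1}^j\mathbb E\,L_i(\bar Pz,A[z]).$$
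Let $A_z$ be the point nearest to $A[z]$ in the compact convex set $(2k/\nu)^{j-1}|A[z]|\,\mathcal C_{j-1}$. Define
$$\widetilde A=\sum_{i=1}^j\mathbb E\,L_i(\bar Pz,A_z).$$
By (10), Bessel's inequality, the induction hypothesis and (4),
$$|A-\widetilde A|\le\big(k^j+2j+jk^{3(j-1)}\big)\Delta\le k^{3j}\Delta .$$

For $|a|\le1$, we have $|\bar Qa|\le1$, and (8) gives $\Omega(\bar Qa)\le\Omega(a)+1/(\varepsilon\nu)$. It follows that
$$L_i(\bar Pz,A_z)\in(2k/\nu)^{j-1}\,|\bar Pz|\,|A[z]|\;\mathcal C_j .$$
Finally, $\mathbb E\big[|\bar Pz|\,|A[z]|\big]\le\sqrt{\dim W}\le2/\nu$. The set $\mathcal C_j$ is closed, convex and contains zero, so $\widetilde A\in(2k/\nu)^j\mathcal C_j$. ∎

### A.9 Proof of Lemma A.1

Given $X_t=x$, the vector $X_{t-1}$ has density $f_{t-1}/f_t(x)$ with respect to $N(\sqrt\alpha x,\beta\,\mathrm{Id})$. Differentiating $f_t=U_{\sqrt\alpha}f_{t-1}$ gives
$$v_t(X_t)=\sqrt\alpha\,\mathbb E[v_{t-1}(X_{t-1})\mid X_t],$$
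which proves the bound on $|v_t|$.

Put $I_t=\mathbb E|v_t(X_t)|^2$. By the log-Sobolev inequality, the expected divergence of this conditional law from the kernel (1) is at most
$$\frac\beta2\,\mathbb E\Big|v_{t-1}(X_{t-1})-\frac{S_t(X_t)}{\sqrt\alpha}\Big|^2=\frac\beta2\Big(I_{t-1}-\frac{I_t}\alpha\Big)+\frac\beta{2\alpha}\mathbb E|v_t(X_t)-S_t(X_t)|^2 .$$
The first terms sum to at most $\beta I/2$. The divergence of the law of $X_T$ from $\gamma$ is at most $I_T/2\le\alpha^TI/2$. The chain rule, data processing and $\alpha\ge1/2$ complete the proof. ∎

### A.10 Proof of Lemma A.2

We bound the process on a net and then control the discretization. Both $X_t^i$ and $Y_t^i$ have the form $c'X^i+c''Z_t^i$ with $|c'|\le1$ and $|c''|\le\kappa$. We also write $S_\psi(x)=\sum_j\chi_j(x)a_j$, where $|\chi_j|\le\kappa$.

*Step 1: The net.* For a unit vector $u$, the bound $\|f\|\le e^I$ gives
$$q(|\langle u,x\rangle|>r)\le\sqrt2\,e^{I-r^2/4}.$$
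So $\langle u,Y_t^i\rangle$ has sub-Gaussian norm at most $C\kappa$. Since $|\ell_\psi(x,y)|\le I+2\kappa\sum_j|\langle a_j,y\rangle|$, the loss has sub-Gaussian norm at most $C\kappa^4$. The expected maximal deviation over the net (5) is therefore at most
$$C\kappa^6\eta^{-1}\sqrt{(1+w^2)/n}. \tag{11}$$

*Step 2: The discretization.* Define
$$\Gamma(r)^2=\sup_{u\in2\kappa K,\ |u|\le r}\ \frac1n\sum_{i=1}^n\big(\langle u,X_t^i\rangle^2+\langle u,Y_t^i\rangle^2\big).$$
By the Talagrand and log-Sobolev inequalities, each $X^i$ can be coupled with a standard Gaussian vector at mean squared distance at most $I$. Chevet's inequality and the Gaussian variance bound then give
$$\big(\mathbb E\,\Gamma(r)^2\big)^{1/2}\le C\kappa\big(r+\kappa w/\sqrt n\big). \tag{12}$$

Let $\psi,\psi'$ be $\eta$-close, and put $\delta(x)=\sum_j|\langle a_j-a_j',x\rangle|$. Their values and gradients differ by at most $C\kappa^3(\eta+\delta(x))$. The denominators in $S_\psi$ and $S_{\psi'}$ are at least one, so $|\chi_j-\chi_j'|\le C\kappa^4(\eta+\delta(x))$. Consequently,
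$$|\ell_\psi-\ell_{\psi'}|(x,y)\le C\kappa^7\Big[(\eta+\delta(x))\Big(1+\sum_j|\langle a_j',y\rangle|\Big)+\delta(y)\Big].$$
Uniformly over such pairs, the empirical mean of the right side is at most
$$C\kappa^9(\eta+\Gamma(\eta))(1+\Gamma(\kappa)).$$
By (12) and $w\le\sqrt n$, its expectation is at most $C\kappa^{13}(\eta+w/\sqrt n)$. The same bound then holds for $|\mathbb E\ell_\psi-\mathbb E\ell_{\psi'}|$. Add (11) and take $\eta=((1+w^2)/n)^{1/4}$. ∎
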